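\documentclass[fleqn,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}

\newcommand{\sign}{\operatorname{sign}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bz}{\mathbf{z}}

\title{A Short Proof of the Sensitivity Bounds for\\ Matched Differences-in-Differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differences-in-differences (DID) corrects for a common time trend and a fixed gap between groups, but other hidden biases can remain. Keele, Small, Hsu and Fogarty gave sharp two-parameter bounds on the influence of such biases in matched quadruples. Here, we prove their bounds by factoring one expectation. The proof needs no characterization of weighted symmetry, no lemmas on conditional independence and no optimization over the hidden covariates. It also yields their one-parameter analysis and its amplification, and a two-point example shows that the bounds are attained. For binary outcomes, the same argument gives their bounds when the assignment model holds conditionally on the outcome totals, as in their appendix. When that model is imposed before conditioning, we show that the binary bounds can fail, and we give the sharp replacement.
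\end{abstract}

\section{Assessing hidden bias in matched studies of policy changes}

A new policy is often evaluated by comparing the change in outcomes where it was adopted with the change where it was not. Matching can make the four groups in this comparison alike in their recorded covariates, but it cannot make them alike in covariates that nobody recorded. An investigator therefore wants to know how far such a covariate could move the null distribution of a test.

\subsection{Bounding hidden bias with two parameters}

\citet{Keele} answer this question for matched quadruples, each made of a treated-control pair from before the change and another from after it. One parameter, $\Lambda\geq1$, limits the association of the hidden covariate with treatment. A second, $\Delta\geq 1$, limits its association with the outcome. Their main result, display (6) in their \S3.1, is that under the hypothesis of no effect a nonzero DID contrast is positive with a conditional probability $p_i$ obeying the sharp bounds
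\begin{equation}\label{eq:main}
\frac{\Lambda^2+\Delta^2}{(1+\Lambda^2)(1+\Delta^2)}\;\leq\; p_i\;\leq\;\frac{\Lambda^2\Delta^2+1}{(1+\Lambda^2)(1+\Delta^2)}.
\end{equation}
Bounds on $p$-values for the signed rank test and the permutational $t$-test follow.

The result descends from the one-parameter analysis of matched pairs in \citet{Rosenbaum1987}, the two-parameter analysis of \citet{Gastwirth}, and most directly from \citet{RosenbaumSilber}, who obtained the paired version of (\ref{eq:main}). Recent sensitivity analyses for DID, such as those of \citet{Leavitt} and \citet{Wang}, use different models of bias. We know of no proof of (\ref{eq:main}) for this design other than the original.

\subsection{Motivating a shorter proof}

The original proof splits each contrast into an assignment sign, a residual sign and a magnitude, and shows that the three are conditionally independent. For this it uses a theorem of \citet{Wolfe} and makes three appeals to lemmas of \citet{Dawid}. It then writes $p_i$ as a ratio of exponentials in four coefficients and four hidden covariates. Finding the extremes of that ratio is left to the reader.

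We work with the mean of the observed sign instead. This mean is a product of two hyperbolic tangents, one for treatment and one for the outcome, so the bounds can be read off factor by factor. The magnitude is handled by an indicator placed inside the same expectation. The underlying idea is not ours. That the means of independent signs multiply is the parity lemma of \citet{Gallager}, the piling-up lemma of \citet{Matsui} and, in terms of log odds, the tanh rule of coding theory \citep{Hagenauer}. The mean of the worst-case sign is also a familiar quantity in one-parameter sensitivity analysis \citep[e.g.,][]{Fogarty}. Our contribution is to use it in place of both the independence argument and the optimization.

In \S\ref{sec:design} we recall the design. In \S\ref{sec:bounds} we prove (\ref{eq:main}), and in \S\ref{sec:sharp} we show that it is sharp. We then treat the amplification and binary outcomes, and return briefly to the two applications of \citet{Keele}. None of our proofs relies on a result from the works cited.

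\section{The Matched Design}\label{sec:design}

The design, the models and the choice of what to condition on are all due to \citet{Keele}.

\subsection{Notation}

There are $I$ quadruples. Quadruple $i$ contains subjects $j=1,2$ in each period $t=1,2$, and all four have the same observed covariates $x_i$. A subject has a group indicator $Z_{ij}^{(t)}\in\{0,1\}$, a response $R_{ij}^{(t)}$ and a hidden covariate $u_{ij}^{(t)}\in[0,1]$. Let $\cC$ collect the observed and hidden covariates, and let $\cZ$ be the event that $Z_{i1}^{(t)}+Z_{i2}^{(t)}=1$ for all $i$ and $t$. Put
\[
g_{it}=u_{i1}^{(t)}-u_{i2}^{(t)}\in[-1,1],\qquad V_i=Z_{i1}^{(2)}-Z_{i2}^{(2)},\qquad B_i=V_i\,(Z_{i1}^{(1)}-Z_{i2}^{(1)}).
\]
On $\cZ$, the two signs $V_i$ and $B_i$ determine the assignment in quadruple $i$. The DID contrast and its magnitude are
\[
D_i=V_i\,(R_{i1}^{(2)}-R_{i2}^{(2)})-V_iB_i\,(R_{i1}^{(1)}-R_{i2}^{(1)}),\qquad A_i=|D_i|.
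\]
Boldface denotes vectors over the whole study. We consider statistics $T=\sum_i q_i\sign(D_i)$, where the score $q_i\geq0$ is a function of $\bA$ that vanishes when $A_i=0$.

\subsection{Removing Additive Bias}

Under the hypothesis of no effect, the responses are
\begin{equation}\label{eq:additive}
R_{ij}^{(t)}=\mu_i+\beta_iZ_{ij}^{(t)}+\alpha_i\one\{t=2\}+\epsilon_{ij}^{(t)}.
\end{equation}
Given $\cC$, the array of residuals is independent of $\bZ$, and the residual vectors of different quadruples are independent.\footnote{\citet{Keele} write the first condition subject by subject and apply it to a contrast of four residuals. We state it in the joint form in which it is used.} The terms $\mu_i$, $\beta_i$ and $\alpha_i$ cancel from the contrast, leaving
\[
D_i=V_i\,Y_i(B_i),\qquad\text{where}\quad Y_i(b)=(\epsilon_{i1}^{(2)}-\epsilon_{i2}^{(2)})-b\,(\epsilon_{i1}^{(1)}-\epsilon_{i2}^{(1)}).
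\]
Thus $\sign(D_i)$ is the product that \citet{Keele} write as $S_iV_i$. To test a constant effect $\tau$ in period 2, replace $D_i$ by $D_i-\tau$ throughout.

\section{Deriving the Sensitivity Analysis}

\subsection{Bounds from a Single Expectation}\label{sec:bounds}

Hidden bias may skew the residual contrasts, and it may tilt the assignment. The models for these two biases are
\begin{align}
&\Pr\{Y_i(b)>w\mid\cC\}=e^{\delta_2g_{i2}-b\delta_1g_{i1}}\Pr\{Y_i(b)<-w\mid\cC\},\qquad w>0,\ b=\pm1,\label{eq:outcome}\\
&\Pr(\bZ=\bz\mid\cC,\cZ)\;\propto\;\prod_{i,t}\exp\{\lambda_tg_{it}(z_{i1}^{(t)}-z_{i2}^{(t)})/2\},\label{eq:assign}
\end{align}
with $|\delta_t|\leq\log\Delta$ and $|\lambda_t|\leq\log\Lambda$. These are (3) and (4) of \citet{Keele}, with factors free of $\bz$ dropped from the second.

From here on we condition on $\cC$, $\cZ$ and $\bB=\bb$, and write
\[
Y_i=Y_i(b_i),\qquad \ell_i=\lambda_2g_{i2}+b_i\lambda_1g_{i1},\qquad d_i=\delta_2g_{i2}-b_i\delta_1g_{i1}.
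\]
The events $\cZ$ and $\bB=\bb$ concern $\bZ$ alone, so the residuals keep their distribution and stay independent of $\bZ$. The right side of (\ref{eq:assign}) becomes $\prod_i e^{\ell_iv_i/2}$. Hence $V_1,\dots,V_I,Y_1,\dots,Y_I$ are independent, and $E(V_i)=\tanh(\ell_i/2)$.

If one number is $e^d$ times another, their difference is $\tanh(d/2)$ times their sum. Since $D_i=V_iY_i$ and $A_i=|Y_i|$, independence and (\ref{eq:outcome}) therefore give, for every $w>0$,
\begin{equation}\label{eq:key}
\begin{aligned}
E[\sign(D_i)\one\{A_i>w\}]&=E(V_i)\,\{\Pr(Y_i>w)-\Pr(Y_i<-w)\}\\
&=\tanh(\ell_i/2)\tanh(d_i/2)\Pr(A_i>w).
\end{aligned}
\end{equation}
A finite signed measure on $(0,\infty)$ is determined by its values on the sets $(w,\infty)$, so (\ref{eq:key}) says that, almost surely on $\{A_i>0\}$,
\begin{equation}\label{eq:mean}
E\{\sign(D_i)\mid A_i\}=\tanh(\ell_i/2)\tanh(d_i/2).
\end{equation}
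The $D_i$ are independent, so given all of $\bA$ their signs are independent and have these same means. Let $p_i=\Pr(D_i>0\mid\bA)$. Because $|\ell_i|\leq2\log\Lambda$ and $|d_i|\leq2\log\Delta$, on $\{A_i>0\}$ we have
\begin{equation}\label{eq:theta}
|2p_i-1|\;\leq\;\theta:=\tanh(\log\Lambda)\tanh(\log\Delta)=\frac{\Lambda^2-1}{\Lambda^2+1}\cdot\frac{\Delta^2-1}{\Delta^2+1}.
\end{equation}
The two ends of (\ref{eq:main}) are $(1-\theta)/2$ and $(1+\theta)/2$, so we have proved the main result:
\begin{quote}
\emph{Under (\ref{eq:additive})--(\ref{eq:assign}), and given $\bA,\cC,\cZ,\bB$, the signs of the contrasts are independent, and (\ref{eq:main}) holds almost surely for every $i$ with $A_i>0$.}
\end{quote}

The passage to $p$-values is the usual one \citep{Rosenbaum1987}. Given $\bA$, the statistic $T$ is distributed as $\sum_iq_i(2\cdot\one\{U_i\leq p_i\}-1)$, with the $U_i$ independent and uniform on $[0,1]$. This sum is nondecreasing in each $p_i$. So every upper tail probability of $T$ lies between its value with all $p_i=(1-\theta)/2$ and its value with all $p_i=(1+\theta)/2$.

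\subsection{Attaining the Bounds}\label{sec:sharp}

Given $\bb$, choose hidden covariates in $\{0,1\}$ and coefficients so that
\begin{equation}\label{eq:extreme}
g_{i2}=1,\qquad g_{i1}=b_i,\qquad \delta_2=-\delta_1=\log\Delta,\qquad\lambda_1=\lambda_2=\pm\log\Lambda .
\end{equation}
Then $\ell_i=\pm2\log\Lambda$ and $d_i=2\log\Delta$, so (\ref{eq:mean}) equals $\pm\theta$ in all quadruples at once.

It remains to check that residuals satisfying (\ref{eq:outcome}) exist. Fix any $a_1,\dots,a_I\geq0$ and put $\epsilon_{ij}^{(t)}=a_iu_{ij}^{(t)}\xi_{it}/2$, where the $\xi_{it}=\pm1$ have log odds $\delta_t$ and are independent of each other and of $\bZ$. For either $b$, the contrast $Y_i(b)=a_i(\xi_{i2}-bg_{i1}\xi_{i1})/2$ equals $a_i$ when $(\xi_{i2},\xi_{i1})=(1,-bg_{i1})$, equals $-a_i$ when both signs are reversed, and is zero otherwise. The first two events have probability ratio $e^{\delta_2-b\delta_1g_{i1}}$, which gives (\ref{eq:outcome}). The event $\bA=(a_1,\dots,a_I)$ has positive probability. Thus (\ref{eq:main}) and the bounds on $p$-values are attained, whatever magnitudes were observed.

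\subsection{The One-Parameter Analysis and Its Amplification}\label{sec:amp}

The one-parameter model conditions on the residuals as well as on $\cC$. It takes the $Z_{ij}^{(t)}$ to be independent with log odds $\kappa_t(x_i)+\gamma_tu_{ij}^{(t)}$, where $|\gamma_t|\leq\log\Gamma$. Given $\cZ$, the term $\kappa_t(x_i)$ cancels within each pair, leaving (\ref{eq:assign}) with $\gamma_t$ in place of $\lambda_t$. Given $\bB$ also, the $V_i$ are therefore independent with $|E(V_i)|\leq\tanh(\log\Gamma)$, that is,
\[
\frac{1}{1+\Gamma^2}\leq\Pr(V_i=1)\leq\frac{\Gamma^2}{1+\Gamma^2}.
\]
Here $Y_i$ is a constant, so the same bounds hold for $p_i$ when $Y_i\neq0$. They are the bounds for matched pairs at $\Gamma^2$. They coincide with (\ref{eq:main}) exactly when
\begin{equation}\label{eq:amp}
\tanh(\log\Gamma)=\tanh(\log\Lambda)\tanh(\log\Delta),\qquad\text{or}\qquad\Gamma^2=\frac{1+\theta}{1-\theta}=\frac{\Lambda^2\Delta^2+1}{\Lambda^2+\Delta^2},
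\end{equation}
which is the amplification of \citet{Keele}. The bounds on $V_i$ do not use the null hypothesis. They are also what those authors supply to the test of \citet{Fogarty} when effects are heterogeneous; we do not revisit the large-sample theory of that test.

\subsection{Binary Outcomes}\label{sec:binary}

For binary outcomes, (\ref{eq:additive}) and (\ref{eq:outcome}) are replaced by a logit model. Under the hypothesis of no effect, the responses are independent given $\cC$ and $\bZ$, with
\begin{equation}\label{eq:logit}
\logit\Pr(R_{ij}^{(t)}=1\mid\cC,\bZ)=m_{it}+\beta_iZ_{ij}^{(t)}+\delta_tu_{ij}^{(t)},\qquad m_{it}=\mu_i+\alpha_i\one\{t=2\}.
\end{equation}
Quadruples remain independent. Inference conditions further on $\cR$, which records three totals for each quadruple: the number of events in period 1, in period 2, and in the treated group. Only quadruples with all three totals equal to one are used. These are the quadruples with $|D_i|=2$.

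Define $Y_i$ as before, with responses in place of residuals, so that $D_i=V_iY_i$. Let $N_i(v)$ be the product of the four logistic denominators $1+\exp(m_{it}+\beta_iZ_{ij}^{(t)}+\delta_tu_{ij}^{(t)})$ when $V_i=v$. For $s=\pm1$, the event $Y_i=2s$ fixes all four responses. For either $v$, the product of their logistic numerators is
\[
\exp\Big\{m_{i1}+m_{i2}+\beta_i+\tfrac12\textstyle\sum_{t}\delta_t(u_{i1}^{(t)}+u_{i2}^{(t)})+\tfrac12 sd_i\Big\}.
\]
As a function of $(v,s)$, therefore,
\begin{equation}\label{eq:factor}
\Pr(V_i=v,\,Y_i=2s)\;\propto\;\frac{\Pr(V_i=v)}{N_i(v)}\cdot e^{sd_i/2}.
\end{equation}
The right side factors, so the means multiply again. Writing $\ell_i^*=\logit\Pr(V_i=1\mid\cR)$, in each quadruple used we have
\begin{equation}\label{eq:binmean}
E\{\sign(D_i)\mid\cR\}=\tanh(\ell_i^*/2)\tanh(d_i/2).
\end{equation}
The derivation in the appendix of \citet{Keele} takes $\ell_i^*=\ell_i$, so that the assignment model holds \emph{given} $\cR$. Under that assumption, (\ref{eq:binmean}) is (\ref{eq:mean}), and $p_i=\Pr(D_i>0\mid\cR)$ satisfies (\ref{eq:main}). This is their result for binary outcomes. The bounds are attained by (\ref{eq:extreme}) with $\beta_i=0$, in which case $N_i(1)=N_i(-1)$.

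The assumption $\ell_i^*=\ell_i$ does not follow from (\ref{eq:assign}), and without it the bounds can fail. Take one quadruple with $\lambda_1=\lambda_2=0$, so that (\ref{eq:main}) with $\Lambda=1$ would force $p_i=1/2$. Let $m_{i1}=m_{i2}=\delta_1=0$ and $\delta_2=-\beta_i=\log3$. Let $u_{i1}^{(2)}=1$, and let the other three hidden covariates be zero. In period 2, the treated and control event probabilities are $(1/2,1/2)$ or $(1/4,3/4)$ with equal chance, so the treated-minus-control difference is $1$ with probability $5/32$ and $-1$ with probability $13/32$. In period 1 they are always $(1/4,1/2)$, so the difference is independently $1$ with probability $1/8$ and $-1$ with probability $3/8$. Hence $\Pr(D_i=2)=15/256$ and $\Pr(D_i=-2)=13/256$, and $p_i=15/28$.

If only (\ref{eq:assign}) and (\ref{eq:logit}) are assumed, the sharp bounds have $\Lambda^2\Delta$ in place of $\Lambda^2$:
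\begin{equation}\label{eq:corrected}
\frac{\Lambda^2\Delta+\Delta^2}{(1+\Lambda^2\Delta)(1+\Delta^2)}\;\leq\;p_i\;\leq\;\frac{\Lambda^2\Delta^3+1}{(1+\Lambda^2\Delta)(1+\Delta^2)}.
\end{equation}
We prove this in the appendix.

The one-parameter analysis for binary outcomes is unaffected. Its model conditions on the responses and adds a term $\varrho_iR_{ij}^{(t)}$ to the log odds in \S\ref{sec:amp}. In a quadruple that is used, both remaining assignments put exactly one event in the treated group. So $\varrho_i$ cancels, and \S\ref{sec:amp} justifies McNemar's test at $\Gamma^2$, as \citet{Keele} recommend.

\subsection{Remarks on the Assumptions}

The argument does not need the sign of $Y_i$ to be independent of its magnitude. Suppose, in place of (\ref{eq:outcome}), only that $\Pr(Y_i\in H)$ and $\Pr(-Y_i\in H)$ are within a factor $\Delta^2$ of each other for every Borel set $H\subset(0,\infty)$. The first line of (\ref{eq:key}), with $H$ in place of $(w,\infty)$, gives $|E[\sign(D_i)\one\{A_i\in H\}]|\leq\theta\Pr(A_i\in H)$, and (\ref{eq:theta}) follows. The asymmetry may thus vary with the size of the contrast.

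\citet{Keele} observe that the worst case requires a coefficient to change sign between periods, and that the bounds tighten if this is excluded. Both facts can be read from (\ref{eq:mean}). To have $|\ell_i|>\log\Lambda$ we need $b_ig_{i1}g_{i2}\lambda_1\lambda_2>0$, and to have $|d_i|>\log\Delta$ we need $b_ig_{i1}g_{i2}\delta_1\delta_2<0$. If $\lambda_1\lambda_2\delta_1\delta_2\geq0$, these cannot both hold, so
\[
|2p_i-1|\leq\max\left\{\frac{\Lambda-1}{\Lambda+1}\cdot\frac{\Delta^2-1}{\Delta^2+1},\ \frac{\Lambda^2-1}{\Lambda^2+1}\cdot\frac{\Delta-1}{\Delta+1}\right\}.
\]
This is less than $\theta$ whenever $\Lambda,\Delta>1$.

\section{Application: Disability Payments and Voter Registration}

Formula (\ref{eq:amp}) makes a reported value of $\Gamma$ easy to translate. For disability payments in Germany, \citet{Keele} find that the range of point estimates reaches zero at $\Gamma=1.11$. Here $\tanh(\log\Gamma)\approx0.104\approx0.322^2$, which corresponds to $\Lambda=\Delta\approx1.40$.

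For election day registration in Wisconsin, where the outcome is binary, they find that significance is lost at $\Gamma\approx1.05$. That value stands, but its translation depends on the assignment model. If $\Lambda$ describes assignment given the outcome totals, (\ref{eq:amp}) gives $\Lambda=\Delta\approx1.25$. If it describes assignment before conditioning on them, (\ref{eq:corrected}) gives $\Lambda=\Delta\approx1.20$. In either case a weak confounder could explain the finding, as they conclude.

\section{Discussion}

The bounds (\ref{eq:main}) say that the mean sign of a DID contrast is at most the product of two numbers, one fixed by $\Lambda$ and the other by $\Delta$. The parameters are squared because each log odds has one term from each period. The worst case, the amplification and the effect of restricting the signs of the coefficients all follow from this product. For binary outcomes the product persists, but conditioning on outcome totals changes the factor for assignment. An investigator who reports $(\Lambda,\Delta)$ for a binary outcome should therefore say which assignment odds $\Lambda$ is meant to bound.

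\appendix

\section{Binary Outcomes When Assignment Is Modeled Before Conditioning}

This appendix proves (\ref{eq:corrected}); it is not needed for (\ref{eq:main}). The gap between the two is a form of the noncollapsibility of odds ratios \citep[see][]{Gail}. We fix a quadruple with $|D_i|=2$ and drop the subscript $i$.

\subsection{Deriving the Bounds}

By (\ref{eq:assign}) and (\ref{eq:factor}), $\ell^*=\ell+k$, where $k=\log\{N(-1)/N(1)\}$. Let
\[
h_t(y)=\log(1+e^{m_t+y})-\log(1+e^{m_t+\beta+y}).
\]
Reversing $V$ exchanges the treated and control subjects in both periods, so
\[
k=\{h_2(\delta_2u_1^{(2)})-h_2(\delta_2u_2^{(2)})\}+b\,\{h_1(\delta_1u_1^{(1)})-h_1(\delta_1u_2^{(1)})\}.
\]
Each $h_t'$ is a difference of two logistic probabilities. Both derivatives take values in $[0,1]$ if $\beta\leq0$, and both take values in $[-1,0]$ if $\beta\geq0$. Put $y_1=b\delta_1g_1$ and $y_2=\delta_2g_2$, so that $|y_t|\leq\log\Delta$. By the mean value theorem,
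\[
k=c_1y_1+c_2y_2,\qquad\text{while}\qquad d=y_2-y_1,
\]
where $c_t$ is a value of $h_t'$ on $[-\log\Delta,\log\Delta]$. In particular $|c_t|\leq1$ and $c_1c_2\geq0$.

As in (\ref{eq:theta}), if $|\ell^*|\leq\log L$ and $|d|\leq\log M$, then (\ref{eq:binmean}) implies that $p/(1-p)$ and its reciprocal are at most $(LM+1)/(L+M)$. There are two cases.
\begin{enumerate}
\item If $y_1y_2\leq0$, then $|k|\leq\log\Delta$ and $|d|\leq2\log\Delta$, so we may take $(L,M)=(\Lambda^2\Delta,\Delta^2)$.
\item If $y_1y_2>0$, then $|k|\leq2\log\Delta$ and $|d|\leq\log\Delta$, so we may take $(L,M)=(\Lambda^2\Delta^2,\Delta)$.
\end{enumerate}
The product $LM$ is the same in both cases, and the sum $L+M$ in the second exceeds that in the first by $\Delta(\Delta-1)(\Lambda^2-1)\geq0$. The bound from the first case therefore covers both, and it is (\ref{eq:corrected}).

\subsection{Why the Bounds Cannot Be Improved}

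Take the configuration (\ref{eq:extreme}), so that $y_2=-y_1=\log\Delta$ and $d=2\log\Delta$. Let $\beta=-2n$ with $n\to\infty$. With $(m_1,m_2)=(-n,n)$, we have $h_1'\to0$ and $h_2'\to1$ uniformly on bounded sets, so $k\to\log\Delta$. Choosing $\lambda_1=\lambda_2=\log\Lambda$ gives $\ell^*\to\log(\Lambda^2\Delta)$, and $p$ tends to the upper end of (\ref{eq:corrected}). With $(m_1,m_2)=(n,-n)$ and $\lambda_1=\lambda_2=-\log\Lambda$, we have instead $k\to-\log\Delta$ and $\ell^*\to-\log(\Lambda^2\Delta)$, and $p$ tends to the lower end.

\end{document}
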